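# A Complexity Dichotomy for Scoring Rules in Policy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy aggregation, agents with different reward functions must agree on one policy in a Markov decision process. Alamdari, Ebadian and Procaccia made voting possible in this setting by defining the rank of a policy as a volume in the occupancy polytope. We determine which of the resulting scoring rules are tractable. Let the score be a nondecreasing, right-continuous, efficiently computable function of the rank. If it is concave in the logarithm of the rank, or constant from rank $1/e$ upward, the rule has a randomized additive approximation scheme. In every other case, approximation within some additive constant is NP-hard. We also find the optimal approximation ratio for the $p$-mean of the ranks for every $p\le1$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Up to an arbitrarily small loss, it is $1$ for $p\le0$ and $(1+p)^{-1/p}$ for $0<p\le1$. In particular, it is $1/2$ for Borda count, whose complexity was open.

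## 1 Introduction

An AI system that acts for many people has to reconcile their objectives. Alamdari, Ebadian and Procaccia [1] model this task as *policy aggregation*: the agents share a Markov decision process (MDP), but each has a reward function of its own. Rewards have no common scale, so they propose to compare *ranks*. An agent's rank for a policy is the fraction of the state-action occupancy polytope that the agent considers no better.

Ranks allow one to define voting rules over policies, but it has been unclear which of these rules can be computed. The smallest rank can be approximately maximized in polynomial time. The $\alpha$-approval rule, which counts the agents with rank at least $\alpha$, is easy for $\alpha\le1/e$ and NP-hard for $\alpha>7/8$. For Borda count, which maximizes the average rank, [1] gives a ratio of $1/e-\epsilon$ and leaves the complexity open. We ask the general question: *Which voting rules over policies can be run efficiently, and how well can the others be approximated?*

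**Our approach.** We treat all scoring rules together. Such a rule awards $\sigma(q)$ points for rank $q$, where $\sigma$ is nondecreasing and right-continuous. We relax the problem by letting each agent replace its return with any lottery of the same mean. This relaxation is a convex program.

The main step is to show that the fictitious lotteries can be made real. We enlarge a given MDP, barely changing anyone's ranks, so that a hidden policy realizes the lotteries across copies of the agents if a given formula is satisfiable. If the formula is unsatisfiable, the enlargement offers essentially nothing new. Hardness then follows from a single example in which the relaxation is not exact, and finding such examples is a question about volumes.

**Our results.** Section 4 shows that, for discounted MDPs, every gap between the relaxation and the true optimum is also an NP-hardness gap.

Section 5 proves the dichotomy. A scoring rule with efficiently computable $\sigma$ has an approximation scheme if $\sigma(e^{-t})$ is concave in $t$ or if $\sigma(1/e)=\sigma(1)$. All other scoring rules are NP-hard to approximate. For example, the product of the ranks is tractable, and $\alpha$-approval is hard for every $\alpha>1/e$.

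Section 6 gives approximation thresholds. For bounded scores in discounted MDPs, it is NP-hard to improve on the worst-case guarantee of a lottery that never looks at the rewards. For Borda count, and for all $p$-means with $0<p\le1$, this lottery is the uniform distribution on the polytope. The optimal ratio $(1+p)^{-1/p}$ decreases to $1/e$ as $p\downarrow0$ and then jumps to $1$ at $p=0$. Finally, unless $\mathbf{NP}=\mathbf{RP}$, every efficient rule, whether or not it uses scores, sometimes returns an outcome that 99% of the agents would replace by one and the same policy.

## 2 Related Work

The closest work is that of Alamdari et al. [1], whose model we use. It builds on the volumetric veto core of Chaudhury et al. [5] and the quantile shares of Babichenko et al. [3]. Besides the results above, [1] proves that plurality is hard to approximate, and that Borda count is a concave program if the optimum gives every agent at least the mode of its return distribution. The tractable case $\sigma(1/e)=\sigma(1)$ of our dichotomy is essentially theirs.

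Wojtowicz et al. [20] study welfare and strategyproofness over a related convex set of outcomes. Fan et al. [8] prove hardness for the expected Nash welfare of realized rewards in an MDP. Neither paper concerns ranks. Udell and Boyd [19] use concave envelopes to maximize sums of sigmoidal functions, a problem they show to be NP-hard. In our setting a reduction cannot choose the summands freely, since the feasible polytope itself determines them.

Our reduction uses Label Cover in the manner introduced by Feige [9] for covering problems. Dudycz et al. [6] and Barman et al. [4] used that method to obtain tight ratios for committee elections and concave coverage. Turning every relaxation gap into hardness is the paradigm of Raghavendra [16], whose theorem concerns constraint satisfaction and assumes the Unique Games Conjecture. We do not need that conjecture. Optimality of a random solution goes back to Håstad [14], and our Borda threshold parallels the hardness of learning halfspaces with noise [10, 13]. Hemaspaandra and Hemaspaandra [15] give a dichotomy for manipulating classical scoring rules, where computing the winner is easy.

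## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\Delta(S)$ for the probability simplex on a finite set $S$. Instances have rational data and are given explicitly. Randomized algorithms succeed with high probability.

### 3.1 Occupancy Measures and Ranks

A discounted instance has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transitions $\mathcal P$, an initial distribution $d_{\rm init}$, a discount $\gamma\in(0,1)$, and rewards $R_1,\dots,R_n$. Policies are represented by the points of the *occupancy polytope*

$$\mathcal O=\Big\{x\ge0:\ \sum_a x(s,a)=(1-\gamma)d_{\rm init}(s)+\gamma\sum_{s',a'}\mathcal P(s',a',s)\,x(s',a')\ \ \forall s\Big\}.$$

Agent $i$ has return $J_i(x)=\langle R_i,x\rangle$. In the average-reward model one sets $\gamma=1$ in this formula and adds the constraint $\sum x(s,a)=1$.

Our algorithms work in both models. Our hard instances are discounted, but they transfer: the average-reward MDP with transitions $\gamma\mathcal P+(1-\gamma)d_{\rm init}$ has the same polytope.

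As in [1], we exclude agents who are indifferent among all policies. Unless stated otherwise, $J_i$ is normalized to have range $[0,1]$. With volume measured in the affine hull of $\mathcal O$, let

$$F_i(v)=\frac{\operatorname{vol}\{x\in\mathcal O:J_i(x)\le v\}}{\operatorname{vol}(\mathcal O)}\qquad(v\in\mathbb R).$$

The *rank* of $x$ for agent $i$ is $F_i(J_i(x))$. Put $\ell=|\mathcal S||\mathcal A|$, and let $m_i$ be the return of agent $i$ at the centroid of $\mathcal O$. We use three standard facts.

- **(F1)** $F_i$ is continuous, and it is strictly increasing and differentiable on $(0,1)$. Both $F_i$ and $1-F_i$ are log-concave. These statements follow from the Brunn–Minkowski inequality.
- **(F2)** For $\lambda,v\in[0,1]$, we have $F_i(\lambda v)\ge\lambda^\ell F_i(v)$ and $1-F_i(v)\ge(1-v)^\ell$. To see this, contract toward a worst policy and toward a best policy, respectively.
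- **(F3)** Grünbaum's inequality [12] gives $F_i(m_i)\ge(\ell/(\ell+1))^\ell>1/e$. Since $F_i(v)\le\ell v$ by (F2), it follows that $m_i\ge1/(3\ell)$.

Dyer, Frieze and Kannan [7] give randomized algorithms that estimate the volume of a polytope to relative error $\epsilon$, and sample from it nearly uniformly, in time polynomial in the input size and $1/\epsilon$.

### 3.2 Scoring Rules

**Definition 1** (scoring rule). A *scoring function* is a nondecreasing, right-continuous map $\sigma:[0,1]\to[-\infty,\infty)$ that is finite on $(0,1]$. Its rule maximizes the *score*

$$W(x)=\frac1n\sum_{i=1}^n\sigma\big(F_i(J_i(x))\big).$$

We denote the maximum by $\mathrm{OPT}$.

Right-continuity makes $W$ upper semicontinuous, so a winner exists. Borda count is $\sigma(q)=q$, $\alpha$-approval is $\sigma(q)=\mathbb I[q\ge\alpha]$, and plurality is $1$-approval. The function $\sigma$ is fixed and is not part of the input. For algorithms only, we assume that it is *efficiently computable*: at positive rationals, it can be evaluated to any desired additive accuracy in polynomial time.

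## 4 The Concave Envelope as the Limit of Efficient Computation

**Definition 2** (relaxation). Let $\varphi_i=\sigma\circ F_i$. Let $\widehat\varphi_i(v)$ be the supremum of $\mathbb E\varphi_i(Z)$ over finitely supported real random variables $Z$ with $\mathbb EZ\le v$. Define

$$\widehat W(x)=\frac1n\sum_i\widehat\varphi_i(J_i(x)),\qquad \mathrm{REL}=\sup_{x\in\mathcal O}\widehat W(x).$$

Thus $\widehat\varphi_i$ is the concave envelope of $\varphi_i$ on the whole real line, and $\sigma(1/e)\le\mathrm{OPT}\le\mathrm{REL}\le\sigma(1)$. We may always truncate $Z$ from above at $1$. If $\sigma$ is bounded, then $\widehat\varphi_i\equiv\sigma(1)$, because $Z$ can equal $1$ except on a rare event where it is very negative.

To compute the relaxation for discontinuous $\sigma$, we need rank estimates with one-sided error.

**Lemma 1.** In randomized time polynomial in the input size and $K$, one can compute positive rationals $q_{ik}$, for $i\in[n]$ and $k\in[K]$, such that $q_{iK}=1$ and

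$$F_i\big((k-1)/K\big)\le q_{ik}\le F_i(k/K).$$

*Proof.* Since $\ln F_i$ is concave and vanishes at $1$, we have $(\ln F_i)'\ge-\ln F_i$ on $(0,1)$. Likewise, $-(\ln(1-F_i))'\ge-\ln(1-F_i)$. So the log-odds $\ln(F_i/(1-F_i))$ has derivative at least $-\ln(F_i(1-F_i))\ge\ln4>1$.

For $k<K$, the odds at $(k-\frac12)/K$ is a ratio of two polytope volumes. Estimate it within a factor $e^{1/(2K)}$, and let $q_{ik}$ be the probability with the estimated odds. The derivative bound gives the claim. ∎

**Theorem 1.** Let $\sigma$ be efficiently computable. In randomized time polynomial in the input size and $1/\epsilon$, one can find $x\in\mathcal O$ and a number $z$ with $\mathrm{REL}-\epsilon\le z\le\widehat W(x)$.

*Proof.* The bounded case is immediate, so let $\sigma(0)=-\infty$. Take $\delta\in(0,1)$ and $K=\lceil12\ell^2/\delta\rceil$. Compute rationals $\sigma_{ik}\in[\sigma(q_{ik})-\delta,\sigma(q_{ik})]$, and solve the linear program

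$$\max\ \frac1n\sum_{i,k}\lambda_{ik}\sigma_{ik}\quad\text{s.t.}\quad x\in\mathcal O,\quad\lambda_i\in\Delta([K]),\quad\sum_k\lambda_{ik}\frac kK\le J_i(x)\ \ \forall i.$$

By Lemma 1, the value $z$ of any feasible solution is at most $\widehat W(x)$.

For the lower bound, choose $x^*$ and random variables $Z_i\le1$ with $\mathbb EZ_i\le J_i(x^*)$ and $\frac1n\sum_i\mathbb E\varphi_i(Z_i)\ge\mathrm{REL}-\delta$. Each $Z_i$ is positive, since $\sigma(0)=-\infty$. Let $\bar x$ mix $x^*$ with the centroid, giving the centroid weight $\delta$. Let $\bar Z_i$ equal $Z_i$ with probability $1-\delta$, and $(1-\frac1{2\ell})m_i$ otherwise. By (F2) and (F3), this last value has rank at least $1/(2e)$, and

$$\mathbb E\bar Z_i\le J_i(\bar x)-\frac{\delta}{6\ell^2}\le J_i(\bar x)-\frac2K.$$

Move each value $v$ of $\bar Z_i$ to $k/K$, where $k=\min\{K,\lceil Kv\rceil+1\}$. It increases by at most $2/K$, and $q_{ik}\ge F_i(v)$. This gives a feasible solution of value at least

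$$(1-\delta)(\mathrm{REL}-\delta)+\delta\,\sigma(1/(2e))-\delta\ \ge\ \mathrm{REL}-\delta\big(2+\sigma(1)-\sigma(1/(2e))\big).$$

Choose $\delta$ to be a small constant multiple of $\epsilon$. ∎

The next lemma realizes the lotteries of the relaxation inside a larger instance. Its proof is in Appendix A.

**Lemma 2** (planting). Fix a discounted *base instance* with $r$ agents, a point $x_0$ of its polytope $\mathcal O$, and $\eta,\delta>0$. Fix a finitely supported random vector $\xi\in(-\infty,1]^r$, with rational values and probabilities, such that $\mathbb E\xi_i\le J_i(x_0)+\eta$ for all $i$.

From a 3SAT formula, one can construct in polynomial time a discounted instance with agents $(i,j)\in[r]\times[N]$, unnormalized returns $J_{ij}$ and distribution functions $F_{ij}$. Its policies have a polynomial-time checkable property, called being *flat*, such that:

- **(a)** $J_{ij}\le1$ for all policies, and $|F_{ij}-F_i|\le\delta$ on $\mathbb R$.
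- **(b)** If the formula is satisfiable, there is a policy under which $(J_{1j},\dots,J_{rj})$, for uniformly random $j$, has the law of $\xi$.
- **(c)** If the formula is unsatisfiable, every policy is flat.
- **(d)** For every flat policy there is $x\in\mathcal O$ such that, for all but an $\eta$ fraction of the indices $j$, we have $J_{ij}\le J_i(x)+2\eta$ for all $i$.

**Theorem 2.** Fix a scoring function and reals $b<a$. Suppose that some discounted instance has $\mathrm{OPT}<b$ and $\mathrm{REL}>a$. Then it is NP-hard to distinguish instances with $\mathrm{OPT}>a$ from instances with $\mathrm{OPT}<b$. It is also NP-hard to find a policy of score at least $b$ when $\mathrm{OPT}>a$.

*Proof.* Use the given instance as the base. Extend $\sigma$ by $\sigma(q)=\sigma(1)$ for $q>1$, and put

$$W_\eta(x)=\eta\,\sigma(1)+\frac{1-\eta}{r}\sum_i\sigma\big(F_i(J_i(x)+2\eta)+\eta\big).$$

These functions are upper semicontinuous and decrease pointwise to $W$ as $\eta\downarrow0$. The nested compact sets $\{W_\eta\ge b\}$ therefore have empty intersection. Fix $\eta$ such that $W_\eta<b$ on all of $\mathcal O$.

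Choose $x_0$ and independent $Z_i\le1$ with $\mathbb EZ_i\le J_i(x_0)$ and $\frac1r\sum_i\mathbb E\varphi_i(Z_i)>a$. Perturb the probabilities to rationals, preserving the strict inequality and raising each mean by at most $\eta/2$. Obtain $\xi_i$ by replacing each value $v<1$ of $Z_i$ with a rational $v'\in(v,\min\{1,v+\eta/2\})$. Apply Lemma 2 with $\delta\le\eta$ smaller than each of the finitely many positive numbers $F_i(v')-F_i(v)$ with $0<v<1$.

Suppose the formula is satisfiable, and take the policy in (b). An agent whose return corresponds to the value $v$ of $Z_i$ has rank at least $F_i(v)$. For $v\le0$ this is trivial. For $0<v<1$ it follows from the choice of $\delta$. For $v=1$ it holds because $J_{ij}\le1$ everywhere. Hence the score exceeds $a$.

By (a) and (d), every flat policy has score at most $W_\eta(x)<b$ for some $x$. With (c), this proves the first claim. A policy of score at least $b$ is not flat, which can be checked and certifies satisfiability. This proves the second claim. ∎

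The two theorems match. If no discounted instance has $\mathrm{OPT}<b$ and $\mathrm{REL}>a$, then Theorem 1 distinguishes $\mathrm{OPT}>a+\epsilon$ from $\mathrm{OPT}<b$ on discounted instances, for every $\epsilon>0$.

## 5 The Dichotomy

It remains to determine when the relaxation is exact. The logarithm of a rank is always concave in the return, and it is almost linear for an agent who dislikes one action among many. Such an agent exposes any failure of concavity in $\sigma(e^{-t})$, provided that other agents can hold it at the relevant rank. The proof shows that they can do so whenever they demand ranks above $1/e$.

**Theorem 3.** For a scoring function $\sigma$, consider the conditions

1. $t\mapsto\sigma(e^{-t})$ is concave on $[0,\infty)$;
2. $\sigma(1/e)=\sigma(1)$.

If either condition holds and $\sigma$ is efficiently computable, a policy of score at least $\mathrm{OPT}-\epsilon$ can be found in randomized time polynomial in the input size and $1/\epsilon$. If neither holds, there is a constant $\epsilon_\sigma>0$ such that estimating $\mathrm{OPT}$ within $\epsilon_\sigma$, or finding a policy of score at least $\mathrm{OPT}-\epsilon_\sigma$, is NP-hard.

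*Proof.* **Condition 1.** We may assume that $\sigma$ is not constant, so concavity forces $\sigma(0)=-\infty$. On $(0,\infty)$, $\varphi_i$ is a concave nonincreasing function of the convex function $-\ln F_i$. Elsewhere it equals $-\infty$. Thus $\varphi_i$ is concave and nondecreasing, so $\widehat W=W$ and Theorem 1 applies.

**Condition 2.** Following [1], we find a policy whose ranks are all at least $1/e$. Such a policy is an exact winner. Put $\kappa=1/(12\ell^2)$ and $K=72\ell^3$. We have $\ln(1+1/\ell)\le1/\ell-2\kappa$ and $\ln(1-\kappa)\ge-2\kappa$, so (F2) and (F3) give $F_i((1-\kappa)m_i)\ge1/e$. Since $\kappa m_i\ge2/K$, each agent has a level $k$ with $k/K\le m_i$ and $q_{ik}\ge1/e$.

For each threshold $q$ among the numbers $q_{ik}$, test by linear programming whether some $x\in\mathcal O$ satisfies $J_i(x)\ge\min\{k/K:q_{ik}\ge q\}$ for all $i$. The centroid shows that the largest feasible threshold is at least $1/e$. Return a solution for that threshold.

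**Neither condition.** By Theorem 2, it suffices to exhibit one instance with $\mathrm{OPT}<\mathrm{REL}$. Call $\sigma(1)-\sigma(q)$ the *cost* of rank $q$, and put $c(t)=\sigma(1)-\sigma(e^{-t})$. The smallest rank of zero cost exists by right-continuity. It equals $e^{-\tau}$ for some $\tau\in[0,1)$, because condition 2 fails.

Because condition 1 fails, $c$ is not convex. Take a violation of convexity and shift a little weight toward its larger endpoint. This gives $0\le t_1<t<t_2$ and $\lambda\in(0,1)$ with

$$C:=\lambda c(t_1)+(1-\lambda)c(t_2)<c(t),\qquad\lambda t_1+(1-\lambda)t_2>t.$$

As $\tau<1$, we can choose a rational $\beta$ with $t<\beta(1-\tau)<\lambda t_1+(1-\lambda)t_2$.

Take one state with $D\ge\beta$ actions, so that $\mathcal O=\Delta([D])$. We specify agents by their *losses*, the negatives of their unnormalized returns. One *special agent* has loss $Dx_1+\beta x_2$. For each action $a\ge3$ there are $H$ *guards* with loss $x_a$.

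A guard has rank $(1-x_a)^{D-1}$, so its cost is zero exactly when $x_a\le\theta_D:=1-e^{-\tau/(D-1)}$. Note that $(D-2)\theta_D\to\tau$ as $D\to\infty$.

Let $G_D(u)$ be the special agent's rank at loss $u$. For uniform $x$, the variable $Dx_1$ converges in law to a standard exponential, and $\beta x_2$ converges to zero. Hence $G_D(u)\to e^{-u}$ uniformly for $u\ge0$. Define $u_1,u_2\ge0$ by $G_D(u_k)=e^{-t_k}$, and put $u_0=\beta(1-(D-2)\theta_D)$. Then $u_k\to t_k$ for $k=1,2$, and $u_0\to\beta(1-\tau)$. Fix $D$ so large that

$$0<u_0<\lambda u_1+(1-\lambda)u_2,\qquad G_D(u_0)<e^{-t}.$$

In the relaxation, put mass $\theta_D$ on each action $a\ge3$ and the rest on action $2$. The guards pay nothing. The special agent has loss $u_0$ and may exchange it for the lottery $(\lambda,1-\lambda)$ over $u_1,u_2$. The total relaxed cost is therefore at most $C$.

For the true problem, choose $\theta'\in(\theta_D,1)$ with $G_D(\beta(1-(D-2)\theta'))\le e^{-t}$. Choose $H$ so large that $H$ guards with loss $\theta'$ pay at least $c(t)$ in total. If a policy has $x_a\ge\theta'$ for some $a\ge3$, the guards pay at least $c(t)$. Otherwise the special agent's loss is at least $\beta(x_1+x_2)\ge\beta(1-(D-2)\theta')$, and it pays at least $c(t)$. Every policy thus has total cost at least $c(t)>C$. ∎

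A bounded nonconstant scoring function cannot satisfy condition 1. This settles Borda count and the range $1/e<\alpha\le7/8$ of approval rules not covered by [1].

**Corollary 4.** Borda count, and $\alpha$-approval for every $\alpha\in(1/e,1]$, are NP-hard to approximate within some additive constant.

## 6 Approximating Voting Rules

We now ask how much of the optimum can be recovered for hard rules.

**Bounded scores.** Normalize a bounded nonconstant scoring function so that $\sigma(0)=0$ and $\sigma(1)=1$. Its *guarantee* $\rho(\sigma)$ is the infimum of $\mathrm{OPT}$ over all discounted instances.

**Theorem 5.** Let $\sigma$ be bounded and normalized.

1. Every discounted MDP has a lottery over policies, independent of the rewards, that gives every possible agent expected score at least $\rho(\sigma)$.
2. For every $\epsilon>0$ with $\rho(\sigma)+\epsilon<1-\epsilon$, it is NP-hard to find a policy of score at least $\rho(\sigma)+\epsilon$, even when $\mathrm{OPT}>1-\epsilon$.

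*Proof.* Part 2 follows from Theorem 2, because $\mathrm{REL}=1$ on every instance.

For part 1, first fix finitely many reward functions. Consider the closure of the convex set of expected score vectors attained by lotteries. Suppose it contains no vector whose entries are all at least $\rho(\sigma)$. Strict separation then gives a probability vector of weights under which the supremum of the weighted score is below $\rho(\sigma)$. Scores are bounded, so the weights can be made rational. Replicating agents in these proportions contradicts the definition of $\rho(\sigma)$.

Now, for each rational reward function and each integer $j\ge1$, consider the set of lotteries that give it expected score at least $\rho(\sigma)-1/j$. These sets are weakly closed by upper semicontinuity, and we have shown that finitely many of them always intersect. The space of probability measures on $\mathcal O$ is weakly compact, so they have a common point. ∎

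**Borda count and power means.** A uniformly random point of $\mathcal O$ gives every agent a uniformly distributed rank. Hence $\rho(\sigma)\ge\int_0^1\sigma$. For Borda count, equality follows from two agents with opposite rewards, whose ranks always sum to $1$. Equality holds much more widely.

**Theorem 6.** Let $\sigma$ be an increasing bijection of $[0,1]$ whose inverse is the distribution function of a log-concave density. Then $\rho(\sigma)=\int_0^1\sigma(q)\,dq$.

The proof, in Appendix B, uses states that no agent cares about to reshape the volume until every agent's score is nearly linear in its return.

For fixed rational $p$, the *$p$-mean rule* maximizes $(\frac1n\sum_iq_i^p)^{1/p}$, where $q_i$ is the rank of agent $i$. For $p=0$ it maximizes the geometric mean.

**Corollary 7.** For $p\le0$, the $p$-mean rule has a fully polynomial randomized multiplicative approximation scheme. For $0<p\le1$ and every small fixed $\epsilon>0$, the ratio $(1+p)^{-1/p}-\epsilon$ is achievable in randomized polynomial time, and the ratio $(1+p)^{-1/p}+\epsilon$ is NP-hard. In particular, the approximation threshold of Borda count is $1/2$.

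*Proof.* For $p\le0$, apply Theorem 3 to $\sigma(q)=\ln q$ or $\sigma(q)=-q^p$. An additive error $\epsilon$ in the score becomes a factor $1-O(\epsilon)$ in the mean. For $p<0$ this uses $\frac1n\sum_iq_i^p\ge1$.

For $0<p\le1$, take $\sigma(q)=q^p$. Its inverse has density proportional to $v^{1/p-1}$, which is log-concave. So $\rho(\sigma)=1/(1+p)$, and Theorem 5 gives hardness after taking $p$-th roots.

For the algorithm, the score of a uniform point lies in $[0,1]$ and has mean $1/(1+p)$. It is therefore at least $1/(1+p)-\delta$ with probability at least $\delta$. Draw $O(1/\delta)$ nearly uniform points, estimate their scores from volume estimates, and return the best. Choose $\delta$ small in terms of $\epsilon$ and $p$. ∎

For $p=1/k$ the threshold is $(k/(k+1))^k$, which is Grünbaum's constant in dimension $k$.

**Arbitrary rules.** The obstacle is not specific to scores. Efficient rules can overlook a policy on which almost everyone agrees.

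**Theorem 8.** Fix $\epsilon\in(0,1/2)$.

1. Given an instance in which some policy is optimal for at least a $1-\epsilon$ fraction of the agents, it is NP-hard to find a policy that has rank above $1/2+\epsilon$ for more than a $1/2+\epsilon$ fraction of them.
2. Unless $\mathbf{NP}=\mathbf{RP}$, for every randomized polynomial-time rule there are an instance and a policy $\pi^*$ such that the expected fraction of agents who strictly prefer $\pi^*$ to the rule's output is at least $1-\epsilon$.

*Proof.* Take a positive rational $\eta=\delta\le\epsilon/4$. Let all coordinates of $\xi$ equal $1$ with probability $1-\eta$, and $-1/\eta$ otherwise. Their means are negative, so Lemma 2 applies to any base. By (a) and (b), a satisfiable formula yields a policy $\pi^*$ that gives the optimal return $1$ to a $1-\eta$ fraction of the agents. We use the base with one state, $r$ actions and $J_i(x)=x_i$.

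For part 1, let $r=2$, so that $F_i(v)=v$ on $[0,1]$. Under a flat policy, the ranks of agents $(1,j)$ and $(2,j)$ sum to at most $1+6\eta$ for all but an $\eta$ fraction of the indices $j$. Thus at most a $1/2+\eta$ fraction of the agents have rank above $1/2+3\eta$. The requested policy is not flat, so it certifies satisfiability.

For part 2, let $r\ge1/\eta$. At most one $i$ has $x_i+2\eta\ge1$, so a flat policy gives return $1$ to at most a $2\eta$ fraction of the agents. At least a $1-3\eta$ fraction therefore strictly prefer $\pi^*$. If the rule's output is flat with probability at least $1-\eta$ for some satisfiable formula, we are done. Otherwise the rule certifies every satisfiable formula with probability at least $\eta$, and 3SAT is in $\mathbf{RP}$. ∎

By comparison, over a finite list of alternatives, a maximal lottery [11] keeps the fraction in part 2 at or below $1/2$. Maximal lotteries have been proposed as a target for alignment [18]. Part 2 shows that over all policies of an MDP, even a very weak form of this guarantee is intractable.

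## 7 Discussion

The dichotomy leaves a designer two kinds of efficient scoring rules. One stops rewarding improvements at rank $1/e$, a level that the centroid reaches without consulting anyone. The other penalizes small ranks at least logarithmically, so that a small and badly treated minority can outweigh everyone else. The geometric mean of the ranks lies on the boundary of this second class and is a natural substitute for Borda count.

Our results have three limitations. First, they concern the worst case as the number of agents grows, and they are consistent with the good performance of integer programs reported in [1] for small populations. Second, we do not know whether the lottery of Theorem 5 can be sampled efficiently for every bounded scoring function. We also do not determine $\rho(\sigma)$ for $p$-means with $p>1$, or for $\alpha$-approval with $1/e<\alpha<1$. Third, the dichotomy covers scoring rules only. For other rules we prove only the barriers in Theorem 8.

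## Appendix A. Proof of Lemma 2

A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $h_e:\Sigma_V\to\Sigma_U$ for each edge. A labeling satisfies $e=(u,v)$ if $h_e$ sends the label of $v$ to the label of $u$.

**Theorem 9** ([2, 17]; see [9] for regularity). For every $\zeta>0$ there are constant-size alphabets and a polynomial-time map from 3SAT formulas to Label Cover instances in which all vertices of $U$ have the same degree. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a $\zeta$ fraction of the edges.

**Linear tests.** Let $\nu=\mathbb E\|\xi-\mathbb E\xi\|_2^2$. Choose constants $k$ and $\zeta$ with $\nu(1/k+\zeta)\le\eta^3$, and apply Theorem 9.

A *fractional labeling* is a point $y\in\Delta(\Sigma_V)^V$. For $e=(u,v)$, let $p_e\in\Delta(\Sigma_U)$ be the image of $y_v$ under $h_e$. A random *test* consists of a uniform vertex $u\in U$, independent uniform edges $e_1,\dots,e_k$ at $u$, and an independent copy $\xi^b$ of $\xi$ for each $b\in\Sigma_U$. Because $\xi$ has fixed rational probabilities, the tests can be listed, with repetitions, as polynomially many equally likely outcomes $j\in[N]$. Define

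$$\bar p=\frac1k\sum_{t=1}^kp_{e_t},\qquad w_j(y)=\sum_{b\in\Sigma_U}\bar p(b)\,\xi^b\in\mathbb R^r.$$

Each coordinate $w_{ij}$ is linear in $y$ and is at most $1$. Call $y$ *flat* if $\|w_j(y)-\mathbb E\xi\|_\infty\le\eta$ for all but an $\eta$ fraction of the tests. This can be checked in polynomial time.

If $y$ comes from a labeling that satisfies every edge, then $\bar p$ is the point mass at the label of $u$. So $w_j(y)$ has exactly the law of $\xi$.

Suppose instead that the formula is unsatisfiable, and take any $y$. Let $P_u$ be the average of $p_e$ over the edges at $u$. Draw the label of each $u$ from $P_u$ and the label of each $v$ from $y_v$, independently. The expected fraction of satisfied edges is $\mathbb E_u\|P_u\|_2^2$, which is therefore at most $\zeta$. By independence of the copies of $\xi$, and then of the edges,

$$\mathbb E_j\|w_j(y)-\mathbb E\xi\|_2^2=\nu\,\mathbb E\|\bar p\|_2^2\le\nu\Big(\frac1k+\mathbb E_u\|P_u\|_2^2\Big)\le\eta^3.$$

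Markov's inequality shows that $y$ is flat.

**Construction of the MDP.** Keep the action set and the discount of the base. We have $|\mathcal A|\ge2$, since no agent is indifferent. The new MDP starts at a root state and has three further parts:

- a copy of the base MDP;
- $H$ absorbing states, where $H$ is chosen below;
- for each $v\in V$, a complete $|\mathcal A|$-ary tree of a common constant depth $d$.

In a tree, an action selects a child and the leaves are absorbing. The leaves carry labels from $\Sigma_V$, with every label occurring. Action $1$ at the root enters a uniformly random tree. Every other root action enters the base according to $d_{\rm init}$ with probability $1/2$, and otherwise enters a uniformly random one of the $H$ absorbing states.

A policy determines the probability $\theta$ of action $1$ at the root, an occupancy measure $x\in\mathcal O$ of the base, and a fractional labeling $y$. Here $y_v$ is the law of the label reached in tree $v$. Call the policy flat if $y$ is flat.

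**Agents and rewards.** Agent $(i,j)$ has reward $(2/\gamma)R_i$ in the base. At a leaf of tree $v$ with label $a$, its reward is $|V|\gamma^{-(d+1)}$ times the coefficient of $y_v(a)$ in $w_{ij}$. All other rewards are zero. Its return is then

$$J_{ij}=(1-\theta)J_i(x)+\theta\,w_{ij}(y)\le1.\tag{1}$$

**Return distributions.** Fix the action distribution at the root. The remaining occupancies range over a product of three polytopes. The first two are a copy of $\mathcal O$ and a product of $H$ simplices, both scaled in proportion to $1-\theta$. The third is a fixed polytope for the trees, of some polynomially bounded dimension $T$, scaled by $\theta$. The volume of this fiber is proportional to

$$\theta^T(1-\theta)^{\dim\mathcal O+H(|\mathcal A|-1)}.$$

Under the uniform measure on the new polytope, $x$ is therefore uniform on $\mathcal O$, and $\theta$ has law $\mathrm{Beta}(T+1,H')$ for some $H'\ge H$. In particular, $\mathbb E\theta\le(T+1)/H$.

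Let $B=1+\max\|\xi\|_\infty$, so that $|J_{ij}-J_i(x)|\le B\theta$ by (1). Choose $\delta'>0$ such that each $F_i$ varies by at most $\delta/2$ on intervals of length $\delta'$. Take a polynomially bounded $H\ge2B(T+1)/(\delta\delta')$. Then $\Pr[B\theta>\delta']\le\delta/2$, and so $|F_{ij}-F_i|\le\delta$ everywhere. This proves (a).

**Correctness.** For (b), take $\theta=1$ and follow a satisfying labeling in the trees. Part (c) was shown above. For (d), take a flat policy and let $x'=(1-\theta)x+\theta x_0\in\mathcal O$. For all but an $\eta$ fraction of the tests, every $i$ satisfies $w_{ij}(y)\le\mathbb E\xi_i+\eta\le J_i(x_0)+2\eta$. Equation (1) then gives $J_{ij}\le J_i(x')+2\eta$. ∎

## Appendix B. Proof of Theorem 6

We first show that added states can concentrate the volume on a prescribed slice of a simplex.

**Lemma 3** (slicing). Let $Q=\{x\in\Delta([D]):Cx=0\}$, where $C$ is a rational matrix and $D\ge2$. Suppose $Q$ contains a point whose coordinates are all positive. Then there is a sequence of discounted MDPs with $D$ actions, each with an initial state that is visited only once, with the following property. Under the uniform measure on the occupancy polytope, the action distribution $x$ at the initial state converges in law to the uniform distribution on $Q$.

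*Proof.* Let $C$ have $m\ge1$ rows, and scale its entries into $(-1,1)$. Create absorbing states $(j,\pm,h)$ for $j\in[m]$ and $h\in[H]$. From the initial state, action $a$ leads to $(j,\pm,h)$ with probability $(1\pm C_{ja})/(2mH)$.

Given $x$, the occupancy of $(j,\pm,h)$ is proportional to $1\pm(Cx)_j$ and may be divided freely among the $D$ actions. Hence $x$ has density proportional to

$$\prod_{j=1}^m\big(1-(Cx)_j^2\big)^{H(D-1)}.$$

The continuous function $\prod_j(1-(Cx)_j^2)$ is maximized exactly on $Q$, and every neighborhood of $Q$ has positive volume. So $Cx\to0$ in probability as $H\to\infty$.

Conditioned on $Cx=c$, the point $x$ is uniform on the corresponding slice of the simplex. Translate that slice into the affine space $\{\sum_ax_a=1,\ Cx=0\}$ by a vector of length $O(\|c\|)$. This space contains a positive point, so almost all of its points have no zero coordinate. The indicators of the translated slices therefore converge almost everywhere to the indicator of $Q$ as $c\to0$. Their uniform distributions converge to that of $Q$ by dominated convergence. ∎

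*Proof of Theorem 6.* Let $\Phi=\sigma^{-1}$, extended by $1$ to the right of $1$, and let $f$ be its density. The mean of $f$ is $\mu=\int_0^1\sigma$. We already know that $\rho(\sigma)\ge\mu$. Fix a rational $\eta>0$.

**A polytope with the right marginals.** Since $\ln f$ is concave and bounded above, the set

$$\big\{(v,z)\in[0,1]\times\mathbb R^k:\ 0\le z_j\le1+(\ln f(v))/k\ \text{ for all }j\big\}$$

is bounded and convex. Under its uniform measure, $v$ has density proportional to $(1+(\ln f(v))/k)_+^k$. This expression is at most $f(v)$ and converges to $f(v)$ as $k\to\infty$. Take $k$ large and approximate the set from inside. We obtain a full-dimensional rational polytope $B$ on which the distribution function of $v$ is uniformly within $\eta$ of $\Phi$. The mean of $v$ on $B$ is then at most $\mu+\eta$.

Choose a rational $\mu'\in[\mu+2\eta,\mu+3\eta]$, and let $P$ be the part of $B^r$ on which $\frac1r\sum_iv_i\le\mu'$. For large $r$, the law of large numbers shows that $P$ has at least a $1-\eta$ fraction of the volume of $B^r$. So on $P$, the distribution function of each $v_i$ is within $2\eta$ of $\Phi$.

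**Embedding in an MDP.** Map $P$ affinely into a simplex as follows. The first $r$ coordinates are $x_i=v_i/(r(\mu'+\eta))$. For each facet of $P$, add a coordinate equal to a small positive rational multiple of its slack. A last coordinate makes the sum equal to $1$, and it is positive on $P$ if the multiples are small enough.

The facet slacks determine the point, and their nonnegativity defines $P$. Hence the map is injective, and the image of $P$ is the intersection of the simplex with a rational affine subspace. Using $\sum_ax_a=1$, we can write its equations as $Cx=0$. Interior points of $P$ map to positive points, so Lemma 3 applies.

In the resulting MDPs, give agent $i\in[r]$ a reward only for action $i$ at the initial state, scaled so that its unnormalized return is $v_i=r(\mu'+\eta)x_i$. Convergence in law to a continuous distribution implies uniform convergence of distribution functions. Far enough along the sequence, we therefore have $F_i\le\Phi+3\eta$ on $[0,\infty)$ for all $i$.

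**Bounding the score.** Every policy, including those far from the slice, satisfies $v_i\ge0$ and $\frac1r\sum_iv_i\le\mu+4\eta$. Let $\omega$ be the modulus of continuity of $\sigma$. Then

$$\sigma(F_i(v_i))\le\sigma(\Phi(v_i))+\omega(3\eta)\le v_i+\omega(3\eta).$$

Thus $\mathrm{OPT}\le\mu+4\eta+\omega(3\eta)$. Letting $\eta\to0$ gives $\rho(\sigma)\le\mu$. ∎
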